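# Cooling Stochastic Lie-Bracket Optimization at a Fixed Dither Period

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stochastic Lie-bracket algorithm of Abdelgalil, Krstic, and Poveda approximates a Langevin diffusion with inverse temperature $2\kappa$ as its dither period $\varepsilon$ tends to zero. We study how the algorithm itself mixes when $\varepsilon$ is fixed and $\kappa\to\infty$, and show that it never follows the Arrhenius law of the diffusion. For every nonconstant objective on a compact manifold, the mixing time is eventually at most $\exp(C\sqrt{\kappa\log\kappa/\varepsilon})$, with $C$ independent of the objective. For generic objectives in dimension at least two, the mixing time stays bounded and the invariant measure converges to a measure of full support. On the circle with one actuation field, the order $\sqrt{\kappa\log\kappa}$ is attained, and the exact exponential cost of climbing a slope is a weighted length. In a steep double well, the algorithm therefore selects the wider well, even when the other is much deeper.

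**Index Terms**—Extremum seeking, zeroth-order optimization, metastability, mixing times.

## I. INTRODUCTION

Global optimization by Langevin dynamics trades accuracy for time. Raising $\kappa$ concentrates the Gibbs density $e^{-2\kappa\phi}$ on the global minimizers of $\phi$. When $\phi$ has several wells, it also makes the relaxation time grow like $e^{c\kappa}$, where $c$ is determined by their depths [1]. This is the Arrhenius law.

Extremum seeking (ES) reproduces gradient dynamics from values of $\phi$ alone [2], [3]. Abdelgalil, Krstic, and Poveda [4] drive bounded ES with a McShane interpolation [5] of Brownian motion, with period $\varepsilon$. For fixed $\kappa$, they prove that the long-run law of this *stochastic Lie-bracket approximation* (SLBA) tends to the Gibbs measure as $\varepsilon\to0$. Scheinker [6] proves finite-horizon convergence to Langevin dynamics for a related sampler, also at high frequency. An actuator, however, limits how small $\varepsilon$ can be, whereas the inputs of the SLBA algorithm have a finite limit as $\kappa\to\infty$. It is therefore natural to ask how long the algorithm takes to equilibrate when it is cooled at a fixed period, and where it then spends its time.

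In this paper we show that the Gibbs picture predicts neither answer. For every nonconstant objective, the logarithm of the mixing time is $O(\sqrt{\kappa\log\kappa})$, and no open set has stationary probability exponentially small in $\kappa$. In dimension at least two, under an explicit generic condition, cooling saturates: the mixing time is bounded in $\kappa$, and every open set keeps a positive mass. The condition holds for every Morse objective with the spherical frame used in [4]. On the circle with one field, deep wells do trap the algorithm, but the trapping time depends on their width. We compute the constant in this law for steep objectives.

Width-dependent exit laws are known for other processes. The closest is that of Imkeller, Pavlyukevich, and Wetzel [7] for a gradient flow with small additive Lévy noise, where jumps with Gaussian tails produce the same square-root-logarithmic correction. Our lower bounds on climbing probabilities adapt an idea from the theory of perpetuities [8], [9], namely to use a long run of steps in which the restoring force nearly vanishes. The large-deviation analysis of stochastic gradient descent in [10] also allows non-global minimizers to be selected, but it requires a vanishing step size. In our setting a typical step has size of order one, and the noise itself generates the descent, so averaging is unavailable. Descent at finite frequency has been studied for deterministic ES in [11]. Here we use an exact curvature identity, of the kind familiar in contact geometry [12], to control steps of very large amplitude.

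## II. NOTATION AND PRELIMINARIES

Let $\mathcal M$ be a smooth, connected, compact $n$-manifold without boundary, and let $f_1,\dots,f_r$ be smooth vector fields that span every tangent space. We use the Riemannian metric with co-metric $\sum_jf_j\otimes f_j$, its distance $d$, and its open balls $B(x,\rho)$. For $\xi\in\mathbb R^r$, put $f_\xi:=\sum_j\xi_jf_j$. Then $|f_\xi|\le|\xi|$, and each $\zeta\in T_x\mathcal M$ equals $f_\xi(x)$ for some $\xi$ with $|\xi|=|\zeta|$. The imaginary unit is $\mathrm i$.

Throughout, $\varepsilon\in(0,1]$. Positive constants $c,C$ may change between lines and do not depend on $\kappa$ or $\varepsilon$. The symbol $o(1)$ refers to $\kappa\to\infty$ with $\varepsilon$ fixed.

The *mixing time* of a Markov kernel $P$ is the least $T$ such that $|P^T(x,E)-P^T(y,E)|\le1/2$ for all $x,y$ and all Borel sets $E$. If it is finite, there is a unique invariant probability measure, and $P^k(x,\cdot)$ is within $2^{-\lfloor k/T\rfloor}$ of it in total variation. Doeblin's argument gives, for any probability measure $\varrho$,
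$$P^k(x,\cdot)\ge p\varrho\ \ \forall x\quad\Longrightarrow\quad T\le k\lceil1/p\rceil.\tag{1}$$

We also use Bony's theorem [13, Thm. 2.1]. Let $\mathcal A$ be closed and $Z$ a smooth vector field. Suppose that $Z(\chi)(x)=0$ whenever $\chi$ is smooth and $\chi|_{\mathcal A}$ has a local maximum at $x\in\mathcal A$. Then every integral curve of $Z$ that meets $\mathcal A$ lies in $\mathcal A$.

## III. PROBLEM FORMULATION AND THE ZERO-TEMPERATURE CHAIN

Fix $\phi\in C^\infty(\mathcal M)$. We write the algorithm [4, Eq. (7)] in complex notation. Let $A_\kappa:=(1+\sqrt{2\pi^2\kappa+1})/(2\pi\sqrt\kappa)$ and
$$u(s):=\kappa^{-1/2}s+A_\kappa\sin2\pi s,\qquad v(s):=\kappa^{-1/2}s+A_\kappa(1-\cos2\pi s).$$
For $w\in\mathbb R^{2r}$, define $a,b\in\mathbb C^r$ by
$$(a_j,b_j):=\begin{cases}(w^{2j-1},\ \mathrm iw^{2j}),&w^{2j-1}w^{2j}\ge0,\\ (\mathrm iw^{2j},\ w^{2j-1}),&w^{2j-1}w^{2j}<0.\end{cases}$$
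Thus $\operatorname{Im}(\bar a_jb_j)=|w^{2j-1}w^{2j}|$. We call $w$ *admissible* if none of its entries vanishes. The corresponding pairs are exactly those with $a_j\in(\mathbb R\cup\mathrm i\mathbb R)\setminus\{0\}$ and $b_j=\mathrm it_ja_j$, $t_j>0$.

Put $G_a:=\sum_j\operatorname{Re}(a_je^{\mathrm i\phi})f_j$. Let $\Psi_\kappa(x,w):=y(1)$, where
$$y'=-\frac{\varepsilon}{2\kappa}\sum_j\nabla_{f_j}f_j(y)+u'(s)G_a(y)+v'(s)G_b(y),\qquad y(0)=x.\tag{2}$$
Sampled once per period, the SLBA algorithm is the Markov chain $X_{k+1}=\Psi_\kappa(X_k,w_k)$, with $w_k$ independent and $\mathcal N(0,\varepsilon I_{2r})$. We denote its kernel by $P_\kappa$, its mixing time by $T_\kappa$, and its invariant measure, when $T_\kappa<\infty$, by $\nu_\kappa$. The problem is to describe $T_\kappa$ and $\nu_\kappa$ as $\kappa\to\infty$.

Setting $\kappa=\infty$ and $A_\infty=2^{-1/2}$ defines the *zero-temperature chain*, whose inputs trace closed ellipses. For $w$ in a bounded subset of an open orthant, $\Psi_\kappa\to\Psi_\infty$ in $C^1$, uniformly in $\varepsilon$. Expanding (2) in iterated integrals gives, for smooth $\chi$ and $\kappa\in[1,\infty]$,
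$$\chi(\Psi_\kappa(x,w))=\Big(\chi+\kappa^{-1/2}G_{a+b}(\chi)+\frac\pi2[G_a,G_b](\chi)\Big)(x)+O\Big(|w|^3+\frac{|w|^2}{\sqrt\kappa}+\frac\varepsilon\kappa\Big),\tag{3}$$
because $\int_0^1u\,\mathrm dv=\pi/2$ at $\kappa=\infty$. For $\sigma,\sigma'\in\mathbb C$ and $\xi\in\mathbb R^r$, direct computation gives
$$[G_{\sigma\xi},G_{\sigma'\xi}]=-\operatorname{Im}(\bar\sigma\sigma')\,f_\xi(\phi)f_\xi.\tag{4}$$

Expansion (3) says nothing about large $w$. For motion along a single field, the following exact identity replaces it.

**Lemma 1:** *Let $h\in C^\infty(\mathbb R)$, $a,b\in\mathbb C$, $z:=au+bv$, $\omega:=\operatorname{Im}(\bar ab)$, and $0\le s_0<s_1\le1$. Let $y_\lambda$ solve*
$$y'=\lambda\operatorname{Re}(e^{\mathrm ih(y)}z'),\qquad y(s_0)=x,\tag{5}$$
*and set $Y(\lambda):=y_\lambda(s_1)$. Then*
$$Y'(\lambda)=\operatorname{Re}\big(e^{\mathrm ih(Y)}(z(s_1)-z(s_0))\big)-\lambda\omega\int_{s_0}^{s_1}J(s)\,h'(y_\lambda(s))\,D(s)\,\mathrm ds,\tag{6}$$
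*where $J(s):=\exp\big(\lambda\int_s^{s_1}h'(y_\lambda)\operatorname{Re}(\mathrm ie^{\mathrm ih(y_\lambda)}z')\big)$ and*
$$D(s)=4\pi A_\kappa^2\sin^2\big(\pi(s-s_0)\big)+O\big(\kappa^{-1/2}(s-s_0)^2\big).\tag{7}$$
□

The random amplitudes also keep the chain from becoming deterministic in the limit.

**Lemma 2:** *If $\mathrm d\phi(x_0)\ne0$, there are a neighborhood $N$ of $x_0$, a probability measure $\varrho$, and constants $C,\kappa_0$ such that $P_\kappa(x,\cdot)\ge e^{-C/\varepsilon}\varrho$ for all $x\in N$, $\kappa\in[\kappa_0,\infty]$, and $\varepsilon$.* □

## IV. MIXING ON GENERAL MANIFOLDS

We first give a condition under which the closed loops alone can leave every well. A *leaf* is a connected component of a set $\{\phi=\mathrm{const},\ \mathrm d\phi\ne0\}$.

**Assumption 1:** *Every leaf contains a point at which at least two of the numbers $f_1(\phi),\dots,f_r(\phi)$ are nonzero.* □

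**Remark 1:** For $n\ge2$ and any frame, Assumption 1 holds for a residual set of objectives. Indeed, if it fails on a leaf, the single index $j$ with $f_j(\phi)\ne0$ is constant there, and all other fields are tangent to the leaf. At any point $x$ of the leaf one of them, say $f_l$, is nonzero, and $f_l^k(\phi)(x)=0$ for $k=1,\dots,n+1$. These jet conditions have codimension $n+1$, so Thom's transversality theorem excludes them generically. □

**Proposition 1:** *Let $n\ge2$, and let $\phi$ be a Morse function satisfying Assumption 1. From every initial point, the set reachable by finitely many maps $\Psi_\infty(\cdot,w)$ with admissible $w$ is dense in $\mathcal M$.* □

This controllability property implies that cooling saturates.

**Theorem 1:** *Under the hypotheses of Proposition 1, the following statements hold.*

*(a) There are $C,\kappa_0$ such that $T_\kappa\le e^{C/\varepsilon}$ for all $\kappa\in[\kappa_0,\infty]$ and all $\varepsilon$.*

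*(b) For each nonempty open set $O$, there are $C_O,\kappa_O$ such that $\nu_\kappa(O)\ge e^{-C_O/\varepsilon}$ for all $\kappa\in[\kappa_O,\infty]$ and all $\varepsilon$. Moreover, $\nu_\kappa\to\nu_\infty$ weakly as $\kappa\to\infty$.*

*(c) If $\phi$ has at least two local minimizers, then $T_\kappa\ge e^{c/\varepsilon}$ for all sufficiently small $\varepsilon$ and all $\kappa\in[1/\varepsilon,\infty]$.* □

Without Assumption 1, the algorithm has a second way to climb. Its descent comes from the random areas $|w^{2j-1}w^{2j}|$, and these are negligible with a probability that is only polynomially small in $\kappa$. Define
$$\Lambda:=\sqrt{\frac{\kappa\log\kappa}{\varepsilon}},\qquad \ell:=\sqrt{\frac{r\varepsilon\log\kappa}{\kappa}},\qquad m:=\max\{|\cos\phi|,|\sin\phi|\}.$$
Note that $2^{-1/2}\le m\le1$, that $\kappa^{-1/2}=o(\ell)$, and that $r\log\kappa/\ell=\sqrt r\,\Lambda$.

**Lemma 3:** *Uniformly in $x\in\mathcal M$ and $\zeta\in T_x\mathcal M$ with $|\zeta|\le1$,*
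$$P_\kappa\big(x,\,B(\exp_x(\ell m(x)\zeta),\kappa^{-1/2})\big)\ge\kappa^{-r-o(1)}.$$
□

Repeating such steps yields exponents that do not involve $\phi$.

**Theorem 2:** *For every nonconstant $\phi$, every fixed $\varepsilon$, and every nonempty open set $O$,*
$$\limsup_{\kappa\to\infty}\frac{\log T_\kappa}{\Lambda}\le\sqrt{2r}\operatorname{diam}\mathcal M,\qquad \liminf_{\kappa\to\infty}\frac{\log\nu_\kappa(O)}{\Lambda}\ge-\sqrt{2r}\operatorname{diam}\mathcal M.$$
□

## V. THE WIDTH LAW ON THE CIRCLE

We now show that the scale $\Lambda$ is attained. Fix $\varepsilon$, and let $\mathcal M=\mathbb R/L\mathbb Z$, $r=1$, and $f_1=\partial_x$. We lift $\phi$ and the chain to $\mathbb R$. One step is then (5) on $[0,1]$, with $h=\phi$, $\lambda=1$, and $\omega=|w^1w^2|$. Define the weighted length
$$|E|_\phi:=\int_E\frac{\mathrm dx}{m(x)},$$
which lies between the ordinary length $|E|$ and $\sqrt2\,|E|$.

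The main estimate concerns increasing objectives. Put $R:=\kappa^{1/4}(\log\kappa)^{1/2}$.

**Lemma 4:** *Let $h\in C^\infty(\mathbb R)$ have $h'$ bounded between two positive constants. Let $\Psi^h$ be the step map for the objective $h$, and let $S'=1/\max\{|\cos h|,|\sin h|\}$.*

*(a) Uniformly over $|w|\le R$ and $s_0<s_1$, all solutions of (5) with $\lambda=1$ satisfy $h(y(s_1))\le h(y(s_0))+\pi+o(1)$.*

*(b) For each $q\in(0,1)$,*
$$\sup_{x\in\mathbb R}\ \mathbb E\Big[e^{q\Lambda(S(\Psi^h(x,w))-S(x))};\ |w|\le R\Big]=o(1).$$
□

Part (a) lets us localize part (b) after discarding a height $\pi$ at each end of a slope. Call $[\alpha,\beta]$ a *ramp* if it lies in an interval $[\alpha',\beta']$ on which $\phi'>0$, with $\phi(\alpha')<\phi(\alpha)-\pi$ and $\phi(\beta')>\phi(\beta)+\pi$.

**Lemma 5:** *Let $[\alpha,\beta]$ be a ramp and $q\in(0,1)$. For large $\kappa$, there is a nondecreasing function $V\ge0$, equal to $\exp(q\Lambda|[\alpha,x]|_\phi)$ on $[\alpha,\beta]$ and constant on $[\beta,\infty)$, such that $P_\kappa V\le(V+1)/2$ on $(-\infty,\beta]$. If $\tau_\beta$ is the entrance time of $[\beta,\infty)$, then for $x\le\alpha\le x'$ and all $k$,*
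$$\mathbb P_x\{\tau_\beta\le k\}\le\frac k{V(\beta)},\qquad\mathbb P_x\{X_k\ge x',\ \tau_\beta>k\}\le\frac1{V(x')}.\tag{8}$$
□

The next lemma gives the matching estimate in the other direction.

**Lemma 6:** *Let $x<y$ and $\delta>0$. For large $\kappa$ and every starting point in $[x,y]$, the chain enters $[y,y+\delta]$ within $\sqrt\kappa$ steps, moving only to the right, with probability at least*
$$\exp\big(-(|[x,y]\cap\{\phi'\ge0\}|_\phi+\delta)\Lambda\big).$$
□

The substitution $(x,w)\mapsto(-x,-w)$ gives both lemmas for motion to the left. Together they determine the cost of climbing.

**Theorem 3:** *(a) If $[\alpha,\beta]$ is a ramp and $x\in(\alpha,\beta)$, then*
$$\lim_{\kappa\to\infty}\frac1\Lambda\log\mathbb P_x\{X\text{ enters }[\beta,\infty)\text{ before }(-\infty,\alpha]\}=-\int_x^\beta\frac{\mathrm dt}{\max\{|\cos\phi(t)|,|\sin\phi(t)|\}}.$$

*(b) Let $\phi$ be Morse, and let $x_0$ be a local minimizer with adjacent maximizers $x_-<x_0<x_+$. Let $I_\pm$ be the interval between $x_0$ and $x_\pm$, and put $I^\circ_\pm:=\{x\in I_\pm:\phi(x_0)+\pi<\phi(x)<\phi(x_\pm)-\pi\}$. The exit time $\tau$ of the well $(x_-,x_+)$ satisfies*
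$$\min_\pm|I^\circ_\pm|_\phi-o(1)\ \le\ \frac{\log\mathbb E_{x_0}\tau}{\Lambda}\ \le\ \min_\pm|I_\pm|_\phi+o(1).$$
□

The two bounds in (b) merge when the objective is multiplied by a large gain. The weight $1/m$ then averages to
$$\gamma:=\frac4\pi\int_0^{\pi/4}\frac{\mathrm dt}{\cos t}=\frac4\pi\log(1+\sqrt2).$$

**Theorem 4:** *Let $\psi$ be a Morse function on the circle with exactly two local minimizers $x_1,x_2$. Let $\rho_j$ be the distance from $x_j$ to the nearest local maximizer, and suppose that $\rho_1<\rho_2$. For each $\delta>0$ there is $K_0$ such that, for $\phi=K\psi$ with $K\ge K_0$ and for every fixed $\varepsilon$,*
$$\limsup_{\kappa\to\infty}\Big|\frac{\log T_\kappa}{\Lambda}-\gamma\rho_1\Big|\le\delta,\qquad\lim_{\kappa\to\infty}\nu_\kappa(B(x_2,\delta))=1.$$
*No relation between $\psi(x_1)$ and $\psi(x_2)$ is required.* □

**Remark 2:** Assumption 1 cannot be dropped from Theorem 1. On a torus with the coordinate frame, take a Morse function of $x^1$ alone that has two wells, each with a ramp on both sides. Perturb it to a Morse function on the torus, leaving it unchanged where $x^1$ lies in the four intervals $[\alpha',\beta']$. The proof of Lemma 5 uses only the equation for $x^1$ in those intervals. Hence (8) still holds for $x^1$, and $T_\kappa\ge e^{c\Lambda}$ for large $\kappa$. □

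## VI. PROOFS

**Proof of Lemma 1:** Write $E:=e^{\mathrm ih(y_\lambda)}$, $\tilde z:=z-z(s_0)$, and $g:=\partial_\lambda y_\lambda-\operatorname{Re}(E\tilde z)$. Then $g(s_0)=0$. Differentiating (5) in $\lambda$ gives
$$g'=\lambda h'\operatorname{Re}(\mathrm iEz')\,g+\lambda h'\big[\operatorname{Re}(\mathrm iEz')\operatorname{Re}(E\tilde z)-\operatorname{Re}(\mathrm iE\tilde z)\operatorname{Re}(Ez')\big].$$
The bracket equals $-\operatorname{Im}(\bar{\tilde z}z')=-\omega D$, where
$$D:=(u-u(s_0))v'-(v-v(s_0))u'.$$
Variation of constants gives (6). The purely trigonometric part of $D$ is $2\pi A_\kappa^2(1-\cos2\pi(s-s_0))$. The remainder carries a factor $\kappa^{-1/2}$ and vanishes at $s_0$ together with its derivative. This proves (7). ■

**Proof of Lemma 2:** Let $p_j:=f_j(\phi)(x_0)$. Choose $\xi\in\mathbb R^r$ with nonzero entries and $p\cdot\xi\ne0$, and take $w^{2j-1}=w^{2j}=\lambda\xi_j$. By (3), (4), and smoothness in $(a,b)$, we have in a chart
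$$\Psi_\infty(x_0,w)=x_0-\tfrac\pi2\lambda^2(p\cdot\xi)f_\xi(x_0)+O(\lambda^3),$$
in the $C^1$ sense with respect to $\xi$. The derivative of $\xi\mapsto(p\cdot\xi)\xi$ has determinant $2(p\cdot\xi)^r\ne0$. For a small fixed $\lambda$, we thus obtain an admissible $w_0$ at which $\mathrm D_w\Psi_\infty(x_0,w_0)$ is onto.

Split $w=(w',w'')$ so that the derivative in $w'\in\mathbb R^n$ is invertible. The inverse function theorem is uniform under small $C^1$ perturbations. It provides a box $Q'\times Q''$ around $w_0$, a neighborhood $N$ of $x_0$, and a ball $B_0$ with the following property. For $x\in N$, $w''\in Q''$, and large $\kappa$, the map $w'\mapsto\Psi_\kappa(x,w)$ sends $Q'$ diffeomorphically onto a set containing $B_0$, with bounded Jacobian. The Gaussian density is at least $e^{-C/\varepsilon}$ on the box. A change of variables proves the claim, with $\varrho$ the normalized volume on $B_0$. ■

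**Proof of Proposition 1:** Let $\mathcal A$ be the closure of the reachable set. Each $\Psi_\infty(\cdot,w)$ with admissible $w$ maps $\mathcal A$ into itself.

Suppose that $\chi|_{\mathcal A}$ has a local maximum at $x$. Scaling $w$ to zero in (3) gives $[G_a,G_b](\chi)(x)\le0$ for all admissible pairs, and hence for their limits. Let $\mathbf e_j$ be the standard basis of $\mathbb R^r$. For $j\ne l$ and $\sigma,\sigma'\in\{\pm1,\pm\mathrm i\}$, the pair $(\sigma\mathbf e_j,\sigma'\mathbf e_l)$ is such a limit: let $t_j\to0$, $t_l\to\infty$, and send the other entries to zero. Since both signs occur,
$$[G_{\sigma\mathbf e_j},G_{\sigma'\mathbf e_l}](\chi)(x)=0.$$
By real bilinearity, this holds for all $\sigma,\sigma'\in\mathbb C$. Taking $\sigma=e^{-\mathrm i\phi(x)}$ and $\sigma'=\mathrm i\sigma$ gives $f_j(\phi)f_l(\chi)=0$ at $x$. By Bony's theorem, $\mathcal A$ is invariant in both time directions under every linear combination of the fields
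$$Z_{jl}:=f_j(\phi)f_l,\qquad j\ne l.$$

The fields $Z_{jl}-Z_{lj}$ preserve $\phi$, vanish at critical points, and span $\ker\mathrm d\phi$ at regular points. Their flows therefore connect any two points of a leaf. Let $x\in\mathcal A$ be regular. By Assumption 1, a composition of these flows takes $x$ to a point $x'\in\mathcal A$ where two of the $f_j(\phi)$ are nonzero. The fields $Z_{jl}$ span $T_{x'}\mathcal M$, so $x'$ is interior to $\mathcal A$. The composition is a diffeomorphism preserving $\mathcal A$, so $x$ is interior too.

Thus $\mathcal A\cap\{\mathrm d\phi\ne0\}$ is open and closed in $\{\mathrm d\phi\ne0\}$. The latter set is connected and dense, because $n\ge2$ and there are finitely many critical points. It remains to show that $\mathcal A$ contains a regular point.

Let $x\in\mathcal A$ be critical. Choose $\xi$ with nonzero entries and $\operatorname{Hess}\phi(f_\xi,f_\xi)(x)\ne0$. Let $h(t)$ be the value of $\phi$ at time $t$ along the integral curve of $f_\xi$ from $x$, so that $h'(0)=0\ne h''(0)$. For $\sigma\in\{1,\mathrm i\}$, the step with $(a,b)=\lambda(\sigma\xi,\mathrm i\sigma\xi)$ stays on this curve. It ends at the parameter $Y(\lambda)$ of Lemma 1, with $z=\sigma(u+\mathrm iv)$ and $[s_0,s_1]=[0,1]$.

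Here $z(1)=z(0)=0$ and $D=2\pi\sin^2\pi s$. Also $J=1+O(\lambda)$ and $y_\lambda=\lambda\operatorname{Re}(e^{\mathrm ih(0)}z)+O(\lambda^2)$. Since $\int uD=0<\int vD$, (6) gives
$$Y'(\lambda)=-c\lambda^2h''(0)\operatorname{Re}(\mathrm i\sigma e^{\mathrm ih(0)})+O(\lambda^3).$$
The leading coefficient is nonzero for at least one choice of $\sigma$. For small $\lambda$, the step then ends near $x$ but not at $x$, and hence at a regular point. ■

**Proof of Theorem 1:** Fix a nonempty open set $O$. By Proposition 1 and compactness, $\mathcal M$ is covered by finitely many compact sets, each of which is sent into $O$ by a finite sequence of admissible zero-temperature steps. Appending steps with small $w$, we may give these sequences a common length $k_O$. The inclusions persist for nearby sequences and large $\kappa$. Therefore
$$P_\kappa^{k_O}(x,O)\ge e^{-C_O/\varepsilon},\qquad x\in\mathcal M,\quad\kappa\in[\kappa_O,\infty].\tag{9}$$
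Taking $O=N$ from Lemma 2 and using (1) proves (a).

Integrating (9) against $\nu_\kappa$ gives the bound in (b). For continuous $\chi$, the functions $P_\kappa\chi$ converge uniformly to the continuous function $P_\infty\chi$. Every weak limit point of $\nu_\kappa$ is thus invariant for $P_\infty$, and equals $\nu_\infty$ by (a).

For (c), let $x_0$ be a local minimizer. Choose $\delta>0$ so small that the component $N$ of $\{\phi<\phi(x_0)+2\delta\}$ containing $x_0$ has no other critical point in its closure. Take a smooth $\chi$ that equals $\phi-\phi(x_0)-\delta$ on $N$ and is at least $\delta$ elsewhere. For $x\in N$, put $H:=(\chi(\Psi_\kappa(x,w))-\chi(x))/\varepsilon$.

The pairs $(a_j,b_j)$ are independent and centered, and $\mathbb E|w^1w^2|=2\varepsilon/\pi$. For $\kappa\ge1/\varepsilon$, (3), (4), and boundedness of $\chi$ therefore give
$$|H|\le C(1+|w|^2/\varepsilon),\qquad\mathbb EH=-|\operatorname{grad}\phi(x)|^2+O(\sqrt\varepsilon).$$
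For small $\theta>0$, it follows that
$$\mathbb Ee^{\theta H}\le1-\theta|\operatorname{grad}\phi(x)|^2+C(\theta\sqrt\varepsilon+\theta^2).$$
The gradient is bounded away from zero on $N\cap\{\chi\ge0\}$. For a small fixed $\theta$ and all small $\varepsilon$, the function $V:=e^{\theta\chi/\varepsilon}$ thus satisfies $P_\kappa V\le V+1$ on $N$. By optional stopping, the chain started at $x_0$ leaves $N$ within $k$ steps with probability at most $(k+1)e^{-\theta\delta/\varepsilon}$. Applying this to disjoint neighborhoods of two local minimizers proves (c). ■

**Proof of Lemma 3:** Write $\zeta=f_\xi(x)$ with $|\xi|\le1$. Choose $\sigma\in\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}(\sigma e^{\mathrm i\phi(x)})=m(x)$. Consider the set of $w$ for which
$$a=\sigma\xi',\quad\xi'\in\mathbb R^r,\quad|\xi'-\sqrt\kappa\,\ell\xi|\le\tfrac12,\quad\max_j|b_j|\le\kappa^{-1/2}e^{-(\log\kappa)^{3/4}}.$$
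Its Lebesgue measure is $\kappa^{-r/2-o(1)}$. On this set $|w|\le\sqrt{r\varepsilon\log\kappa}+1$, so the Gaussian density is at least $\kappa^{-r/2-o(1)}$. The set therefore has probability at least $\kappa^{-r-o(1)}$.

Delete the drift and $G_b$ from (2). The endpoint is then exactly the flow of $G_a$ at time $u(1)=\kappa^{-1/2}$. Since $G_a(x)=m(x)f_{\xi'}(x)$, this point is within $(\tfrac12+o(1))\kappa^{-1/2}$ of $\exp_x(\ell m(x)\zeta)$. By Gronwall's inequality, restoring the deleted terms moves it by at most
$$C(|b|+\kappa^{-1})e^{C\sqrt{\log\kappa}}=o(\kappa^{-1/2}).$$
This proves the claim. On the circle, the same argument applies to the lifted chain. ■

**Proof of Theorem 2:** Fix a target $y$ and a number $d_0>0$. At each step, apply Lemma 3 along a minimizing geodesic to $y$, choosing $\ell m|\zeta|=\min\{\ell m,d(X_k,y)\}$. With conditional probability at least $\kappa^{-r-o(1)}$,
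$$d(X_{k+1},y)\le\max\{d(X_k,y)-\ell/\sqrt2,\,0\}+\kappa^{-1/2}.$$
Hence there is an integer $k_\kappa=(\sqrt2d_0+o(1))/\ell$ such that, whenever $d(x,y)\le d_0$,
$$P_\kappa^{k_\kappa}\big(x,B(y,2\kappa^{-1/2})\big)\ge\exp\big(-(\sqrt{2r}\,d_0+o(1))\Lambda\big).\tag{10}$$
Take $d_0=\operatorname{diam}\mathcal M$. With $y$ a regular point, Lemma 2 and (1) give the bound on $T_\kappa$. With $y\in O$, integration against $\nu_\kappa$ gives the bound on $\nu_\kappa(O)$. ■

**Proof of Lemma 4:** Let $\kappa$ be large. By (7), $D\ge-C\kappa^{-1/2}$ everywhere, and $D(s)<0$ is possible only if $s-s_0>1-C\kappa^{-1/4}$. For such $s$, we have $s_1-s\le C\kappa^{-1/4}$, and so $J(s)\le e^{C|w|\kappa^{-1/4}}$. For $\lambda\in[0,1]$ and $|w|\le R$, the contribution of these $s$ to the right side of (6) is at most
$$C|w|^2\kappa^{-3/4}e^{C\sqrt{\log\kappa}}\le|w|^2\kappa^{-2/3}.$$
The remaining contribution of the integral is nonpositive, because $h'>0$. Thus
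$$Y'\le\operatorname{Re}\big(e^{\mathrm ih(Y)}(z(s_1)-z(s_0))\big)+|w|^2\kappa^{-2/3}.\tag{11}$$

The first term in (11) is a sinusoid in $h(Y)$. In any interval of levels of length $\pi+\delta$, with $\delta\le\pi$, it is nonpositive on a subset of measure at least $\delta$. While $h(Y)$ lies in that subset, its derivative in $\lambda$ is at most $CR^2\kappa^{-2/3}$. Crossing the interval during $\lambda\in[0,1]$ therefore requires $\delta\le CR^2\kappa^{-2/3}=o(1)$. This proves (a).

For (b), take $[s_0,s_1]=[0,1]$, so that $z(1)-z(0)=\kappa^{-1/2}(w^1+\mathrm iw^2)$. Write $\Delta:=S(Y(1))-S(x)$ and $\eta:=(1-q^2)/8$. By (11) and the definition of $S$,
$$\Delta\le\kappa^{-1/2}(|w^1|+|w^2|)+\sqrt2\,|w|^2\kappa^{-2/3}.\tag{12}$$
We split the expectation into three regions. All estimates are uniform in $x$.

First suppose that $(\log\kappa)^{2/3}<|w|\le R$. Then (12) gives $\Lambda\Delta\le|w|^2/(4\varepsilon)$ for large $\kappa$. This region contributes at most a tail of the integral of $(2\pi\varepsilon)^{-1}e^{-|w|^2/(4\varepsilon)}$, which is $o(1)$.

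Next suppose that $|w|\le(\log\kappa)^{2/3}$ and $\omega\ge\kappa^{-1/2+2\eta}$. Retain in (6) the part $s\in[\frac14,\frac34]$, where $D\ge c$ and $J\ge e^{-C|w|}\ge\kappa^{-o(1)}$. This gives
$$Y(1)-x\le\kappa^{-1/2+o(1)}-\kappa^{-1/2+2\eta-o(1)}\le-\kappa^{-1/2+\eta}.$$
Since $S'\ge1$, we have $\Lambda\Delta\to-\infty$, and the contribution is again $o(1)$.

Finally, suppose that $|w|\le(\log\kappa)^{2/3}$ and $\omega<\kappa^{-1/2+2\eta}$. This region has area $\kappa^{-1/2+2\eta+o(1)}$. On it, $\min\{|w^1|,|w^2|\}\le\sqrt\omega=o(1)$, so (12) gives $\Delta\le\kappa^{-1/2}(|w|+1)$. Completing the square,
$$q\Lambda\Delta-\frac{|w|^2}{2\varepsilon}\le\Big(\frac{q^2}2+o(1)\Big)\log\kappa.$$
The contribution is at most $\kappa^{q^2/2-1/2+2\eta+o(1)}=\kappa^{-2\eta+o(1)}$, which tends to zero. ■

**Proof of Lemma 5:** Extend $\phi|_{[\alpha',\beta']}$ to a function $h$ as in Lemma 4. Normalize $S(\alpha)=0$, and set $V(x):=e^{q\Lambda S(\min\{x,\beta\})}$. Choose $\alpha''\in(\alpha',\alpha)$ with $\phi(\alpha'')>\phi(\alpha')+\pi$.

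Consider one step from $x\le\beta$ with $|w|\le R$. While the trajectory lies in $[\alpha',\beta']$, it solves the equation for $h$. By Lemma 4(a), for large $\kappa$ it can cross neither $[\beta,\beta']$ nor $[\alpha',\alpha'']$ from left to right. Hence it never reaches $\beta'$, and if it visits $(-\infty,\alpha']$, it ends below $\alpha''$. If it makes no such visit, it coincides with the trajectory for $h$. In all cases,
$$\Psi_\kappa(x,w)\le\max\{\alpha'',\Psi^h(x,w)\}.$$
Lemma 4(b) now gives
$$P_\kappa V(x)\le V(\beta)e^{-R^2/(2\varepsilon)}+V(\alpha'')+o(1)V(x).$$
The first two terms tend to zero, because $\Lambda=o(R^2)$ and $S(\alpha'')<0$. This proves the drift inequality.

For $x\le\alpha$, induction on $k$ then gives $\mathbb E_x[V(X_k);\tau_\beta\ge k]\le1$. In particular, $\mathbb P_x\{\tau_\beta=k\}\le1/V(\beta)$. Summing gives the first bound in (8), and Markov's inequality gives the second. ■

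**Proof of Lemma 6:** Choose a finite union $F$ of compact intervals in $[x,y]\cap\{\phi'<0\}$ such that
$$|[x,y]\setminus F|_\phi\le|[x,y]\cap\{\phi'\ge0\}|_\phi+\delta/2.$$
By (3) and (4),
$$\Psi_\infty(t,w)=t-\tfrac\pi2|w^1w^2|\phi'(t)+O(|w|^3).\tag{13}$$
Thus, for large $\kappa$, every $w$ in a fixed small open set moves each point of $F$ to the right by an amount in $[c,\delta]$. Use such a step whenever the chain is in $F$. Only boundedly many are needed.

Elsewhere, use Lemma 3 with $\zeta=\partial_x$. Each of these steps advances by weighted length $(1+o(1))\ell$ and has probability at least $\kappa^{-1-o(1)}$. Since $[x,y]\setminus F$ has finitely many components, at most $(|[x,y]\setminus F|_\phi+o(1))/\ell$ of them are needed. The claim follows from $1/\ell=o(\sqrt\kappa)$ and $\log\kappa/\ell=\Lambda$. ■

**Proof of Theorem 3:** On $[\alpha,\beta]$ we have $V\ge1$, and so $P_\kappa V\le V$. By optional stopping, the probability in (a) is at most $V(x)/V(\beta)=e^{-q\Lambda|[x,\beta]|_\phi}$. Letting $q\uparrow1$ gives the upper bound, and Lemma 6 gives the lower bound.

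For (b), apply Lemma 6 to $[x_-,x_+]$ in each direction. From every point of the well, the chain exits within $\sqrt\kappa$ steps with probability at least $\exp(-(\min_\pm|I_\pm|_\phi+o(1))\Lambda)$. The Markov property gives the upper bound on $\mathbb E_{x_0}\tau$.

The lower bound is trivial if either $I^\circ_\pm$ is empty. Otherwise, every compact subinterval of $I^\circ_+$ is a ramp, and the same holds for $I^\circ_-$ after reflection. By (8), uniformly in $k$,
$$\mathbb P_{x_0}\{\tau\le k\}\le2k\exp\big(-(\min_\pm|I^\circ_\pm|_\phi-o(1))\Lambda\big).\tag{14}$$
This implies the lower bound. ■

**Proof of Theorem 4:** The image of Lebesgue measure under $\psi$ is absolutely continuous. The Riemann–Lebesgue lemma for periodic functions therefore gives $|I|_\phi\to\gamma|I|$ as $K\to\infty$, for each bounded interval $I$. Also, $|I_\pm\setminus I^\circ_\pm|\to0$ in both wells. Fix $\eta>0$ small compared with $\delta$, $\rho_1$, and $\rho_2-\rho_1$. Take $K$ so large that, in both wells, $|I_\pm|_\phi$ and $|I^\circ_\pm|_\phi$ are within $\eta$ of $\gamma|I_\pm|$, and $|I_\pm\setminus I^\circ_\pm|<\delta/2$.

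By (14), the chains started at $x_1$ and $x_2$ remain in their respective wells for $e^{(\gamma\rho_1-2\eta)\Lambda}$ steps with probability tending to one. Hence $\log T_\kappa\ge(\gamma\rho_1-3\eta)\Lambda$ for large $\kappa$.

For the upper bound, let $E:=[x_2-\eta,x_2+\eta]$. Every point can be joined to $x_2$ by a monotone path whose uphill part lies in the shorter slope of the first well. By Lemma 6, the chain enters $E$ within $\sqrt\kappa$ steps with probability at least $e^{-(\gamma\rho_1+2\eta)\Lambda}$.

By (13), for large $\kappa$ every $w$ in a fixed small open set moves both endpoints of $E$ inward. Step maps are increasing, so these steps map $E$ into itself. Remaining in $E$ until time $\lceil\sqrt\kappa\rceil$ thus costs a further factor $e^{-O(\sqrt\kappa)}=e^{-o(\Lambda)}$. Now apply (10) with $d_0=2\eta$ and a regular point $y\in E$, followed by Lemma 2 and (1). This gives $\log T_\kappa\le(\gamma\rho_1+6\eta)\Lambda$ for large $\kappa$, and proves the first assertion.

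Finally, let $k:=\lceil e^{\gamma(\rho_1+\rho_2)\Lambda/2}\rceil$. Then $k/T_\kappa\to\infty$, so $P_\kappa^k(x_2,\cdot)$ and $\nu_\kappa$ differ by $o(1)$ in total variation. On the right slope of the second well, choose a ramp with $\alpha<x_2+\delta$ and $|[\alpha,\beta]|_\phi\ge\gamma\rho_2-2\eta$. For $q$ close to one, (8) gives
$$\mathbb P_{x_2}\{X_k\ge x_2+\delta\}\le\frac k{V(\beta)}+\frac1{V(x_2+\delta)}\longrightarrow0.$$
The reflected estimate holds on the left, which proves the second assertion. ■

## VII. EXAMPLES

Let $\mathcal M=\mathbb S^2$, with the three coordinate rotation fields used in [4]. If Assumption 1 failed, two of these fields would be tangent to a common leaf, and hence linearly dependent along it. They are dependent only on the great circle through their axes. There both are normal to that circle, and they do not vanish simultaneously, which is a contradiction. Theorem 1 therefore applies to every Morse objective.

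In particular, it applies to the objective $\phi(x)=1-\langle x_\star,x\rangle$ simulated in [4]. At any fixed period, the stationary probability of the target set $\{\phi<0.06\}$ stays bounded away from one as $\kappa\to\infty$, although its Gibbs probability tends to one.

Next, on $\mathbb R/2\pi\mathbb Z$, take
$$\psi(x)=(3-4\cos x)e^{4\cos x},\qquad\psi'(x)=16\sin x\,\big(\cos x-\tfrac12\big)e^{4\cos x}.$$
The maximizers are $\pm\pi/3$, with value $e^2$. The global minimizer $x_1=0$ has value $-e^4$ and $\rho_1=\pi/3$. The other local minimizer $x_2=\pi$ has value $7e^{-4}$ and $\rho_2=2\pi/3$. The first well is more than eight times as deep as the second, and the Gibbs measure of $K\psi$ concentrates at $0$. By Theorem 4, for every sufficiently large $K$ and every fixed $\varepsilon$, the algorithm concentrates near $\pi$ as $\kappa\to\infty$.

## VIII. CONCLUSIONS

At a fixed dither period, $\kappa$ eventually stops acting as an inverse temperature. For generic multi-well objectives in dimension at least two and small $\varepsilon$, the logarithm of the mixing time saturates at order $1/\varepsilon$. On the circle with one field, steep wells give order $\sqrt{\kappa\log\kappa/\varepsilon}$, and their widths replace their depths. The order of limits in [4] is thus essential to its global guarantee. The exit exponent is determined here only up to the layers of height $\pi$ in Theorem 3(b), which disappear at high gain. Its exact value at finite gain remains open.
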